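\documentclass[12pt]{iopart}
\usepackage{amssymb}
\begin{document}

\title[A geometric derivation of the average number of metastable states]{A geometric derivation of the average number of metastable states in the generalized random orthogonal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the formula of Cherrier, Dean and Lef\`evre for the annealed entropy of metastable states in the generalized random orthogonal model, for any bounded spectrum whose limit is not a single atom. The count is reduced to the fraction of a sphere lying in an orthant, so that no Itzykson--Zuber integral or complex steepest descent is needed. For eigenvalues $\pm1$ a single real integral remains. Its exponent has a unique maximum, and the finite size correction to the entropy per spin is $O(1/N)$. The same correction is obtained for other spectra under regularity and non-degeneracy assumptions. In the absence of outlying eigenvalues we also find the annealed entropy at every energy.
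\end{abstract}

\section{Introduction}
A spin glass quenched to zero temperature stops as soon as no single spin flip lowers its energy, and the number of such metastable states is one of the simplest measures of the roughness of its landscape. The average of this number was calculated long ago for the Sherrington--Kirkpatrick model \cite{te} and for neural networks \cite{gar,ka}. For Gaussian couplings there are now rigorous treatments \cite{adlo,mw}, which rely on the local fields being jointly Gaussian. This property is lost in the random orthogonal model (ROM) of \cite{mpr}. Its metastable states were counted in \cite{pp,dgg}, and Cherrier, Dean and Lef\`evre \cite{cdl} extended the calculation to a general spectrum, where the diagonal of the coupling matrix also contributes. These calculations are formal. They write the stability conditions as an oscillatory integral, insert the asymptotic form of the Itzykson--Zuber integral at imaginary argument, and select a saddle point in four variables, the choice being tested against numerical enumeration. We know of no earlier rigorous proof of the result.

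Here we shall work directly with the vector of local fields. Given the mean and variance of its components it is uniformly distributed on a sphere, and metastability asks, up to the diagonal couplings, that it lie in the positive orthant. The intersection of a sphere with an orthant was studied by Chatterjee \cite{cha}, and the devices we use to measure it (a thin shell, truncated Gaussians, one large coordinate) are all found there. The diagonal is handled by a single reflection. For a general spectrum we also need the large deviations of a spectral measure, whose rate is known to be a reversed relative entropy \cite{gr}. We include proofs of all these steps.

The model has $N$ Ising spins and the Hamiltonian
\begin{equation}
H=-\frac12\sum_{ij}J_{ij}S_iS_j,\qquad J={\cal O}^T\Lambda{\cal O},
\end{equation}
with ${\cal O}$ Haar distributed on $O(N)$. We assume throughout that the entries $\lambda_i$ of the diagonal matrix $\Lambda$ are non-random and bounded uniformly in $N$, and that their distribution converges to a law $\rho$, of mean $m$, which is not a single atom. We say that there are no outliers if their largest distance from the support of $\rho$ tends to zero. The main example in \cite{cdl}, which we call the bimodal model, has $\alpha N+O(1)$ eigenvalues equal to $1$ and the others equal to $-1$, with $0<\alpha<1$. A configuration is metastable if $S_i\sum_{j\ne i}J_{ij}S_j>0$ for all $i$. The number of these is $N_{MS}$, and an overline denotes the average over ${\cal O}$.

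The result of \cite{cdl} is expressed through the actions
\begin{eqnarray}
A=\frac12\left(G(w_+)+G(w_-)\right)-zm-sz+\frac{vt}{2}+B\left(\frac{s}{\sqrt t}\right),\label{A}\\
A_E=A+\frac2t\left(E+\frac{s+tz+m}{2}\right)^2,\label{AE}
\end{eqnarray}
where $w_\pm=z\pm i\sqrt v$, $B(r)=\ln(1+{\rm erf}(r/\sqrt2))$ and
\begin{equation}
G(w)=\zeta w-1-\int\ln[w(\zeta-\lambda)]\,d\rho(\lambda),\qquad G'(w)=\zeta-\frac1w .\label{G}
\end{equation}
Here $\zeta$ solves $\int d\rho/(\zeta-\lambda)=w$, unless it is stuck on the support of $\rho$ as in the cold phase of the spherical model. The two logarithms in $G(w_+)+G(w_-)$ are combined into a real one. By a saddle point we mean a stationary point in $w_+,w_-,s,t$ with $z,v,s$ real and $t>0$.

We shall show that $S^*=\lim N^{-1}\ln\overline{N_{MS}}$ exists and is the value of $A$ at a saddle point with $v\ge0$, which is singled out by a real maximization. If there are no outliers, the same maximization with a constraint gives the entropy at energy $E$ per spin. This is a saddle value of $A_E$ whenever the mean of the local fields exceeds their standard deviation, as it always does for the unconstrained maximum. Finally, $\ln\overline{N_{MS}}=NS^*+O(1)$ in the bimodal model for every $\alpha$. This also holds for other spectra if the eigenvalues lie in the support of $\rho$ and approximate it to order $1/N$, the maximum is non-degenerate, and $v>0$.

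\section{Average Number of Metastable States}
As usual \cite{te}, gauge invariance allows us to consider only the configuration ${\bf u}=(1,\dots,1)$ and to multiply by $2^N$. Write $a(x)$ and $b(x)$ for the mean and standard deviation of the components of a vector $x$, and put $h=J{\bf u}$, $a=a(h)$, $b=b(h)$. Then ${\bf u}$ has energy $-a/2$ per spin, it is metastable when $h_i>J_{ii}$ for all $i$, and
\begin{equation}
h=a{\bf u}+b\sqrt N\,\omega
\end{equation}
with $\omega$ a unit vector orthogonal to ${\bf u}$. We condition on the orbit of $J$ under conjugation by the orthogonal matrices which fix ${\bf u}$. This fixes $a$ and $b$ and leaves $\omega$ uniformly distributed. Let $\Pi$ be $2^N$ times the conditional probability that ${\bf u}$ is metastable, so that $\overline{N_{MS}}=\overline\Pi$.

Shifting or rescaling the spectrum does not affect metastability, so in computing $\Pi$ we take ${\rm Tr}\,J=0$ and $\|J\|\le1$. We also keep $b$ bounded away from zero and take $N$ large. The letters $c,C$ denote positive constants independent of $N$ and of the orbit, and $\asymp$ means equality up to such factors.

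\medskip\noindent{\em The exponent.}
Take a Gaussian variable of mean $s$ and variance $t$, condition it to be positive, and put $r=s/\sqrt t$. Its mean becomes $\sqrt t\,(r+B'(r))$ and its variance $t(1+B''(r))$. Since $B''=-B'(r+B')$, this shows that $-1<B''<0$. The ratio of mean to standard deviation,
\begin{equation}
\kappa=\frac{r+B'(r)}{\sqrt{1+B''(r)}},
\end{equation}
tends to $1$ as $r\to-\infty$, where the law becomes exponential, and to infinity as $r\to\infty$. Its derivative never vanishes, because the Jacobian of the first two moments with respect to $(s/t,-1/2t)$ is a non-singular covariance matrix. So for $a>b$ exactly one pair $(s,t)$ gives mean $a$ and variance $b^2$. We call it the matched pair. The function
\begin{equation}
\phi=B\left(\frac{s}{\sqrt t}\right)+\frac{(a-s)^2+b^2-t}{2t}-\frac12\ln\frac{b^2}{t}\label{phi}
\end{equation}
is stationary in $s$ and $t$ at this pair. Its value there depends only on $\kappa=a/b$, and we denote it by $\Phi(\kappa)$:
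\begin{equation}
\Phi=B-\frac{rB'}{2}-\frac12\ln(1+B''),\qquad \kappa\Phi'(\kappa)=-B''(r)=1-\frac{b^2}{t}.\label{Phi}
\end{equation}
We complete the definition by $\Phi=\ln(\kappa\sqrt{2e/\pi})$ for $0<\kappa\le1$ and $\Phi=-\infty$ for $\kappa\le0$. Letting $r\to-\infty$ in Eq. (\ref{Phi}) shows that $\Phi$ is continuously differentiable for $\kappa>0$, where it increases to $\ln2$. In all cases $\inf_{s,t}\phi\le\Phi(a/b)$. Indeed, for $s=-t/\ell$ and $t\to\infty$ one has $\phi\to a/\ell+\ln(\ell/b)+\frac12\ln(2/\pi e)$, and we take $\ell=a$ if $a>0$ and $\ell\to0$ otherwise.

\medskip\noindent{\em A fixed diagonal.}
We thicken the sphere into the shell
\begin{equation}
\Omega_K=\{x\in\mathbb R^N:\ |a(x)-a|\le K/N,\ |b(x)-b|\le K/N\},
\end{equation}
with $K$ fixed. By Stirling's formula its volume is $\asymp N^{-1}(2\pi eb^2)^{N/2}$. Given $d\in[-1,1]^N$ with $\sum_id_i=0$, let $V_K(d)$ be $2^N$ times the fraction of $\Omega_K$ in which $x_i>d_i$ for all $i$. Let the $Y_i$ be independent Gaussians of mean $s$ and variance $t$, conditioned on $Y_i>d_i$. The weight $\exp(-\sum_i(x_i-s)^2/2t)$ is constant on the shell up to a bounded factor, and so
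\begin{equation}
V_K(d)\asymp N\,{\rm Prob}(Y\in\Omega_K)\,\exp\Big(N\phi+\sum_i\big[B(r-d_i/\sqrt t)-B(r)\big]\Big).\label{tilt}
\end{equation}
The sum lies between $-|d|^2/2t$ and $0$, because $\sum_id_i=0$ and $-1<B''<0$.

The probability is that of finding $Z=\sum_i(Y_i,Y_i^2)$ in a region of area $\asymp1$ within $O(1)$ of $N(a,a^2+b^2)$. By the local central limit theorem, the density of $Z/\sqrt N$ differs uniformly by $o(1)$ from the Gaussian density with the same mean and covariance.\footnote{The usual proof applies although the $Y_i$ have different laws. The characteristic function $\psi_i(\theta)$ of $(Y_i,Y_i^2)$ is $O(|\theta_2|^{-1/2})$, since Fresnel integrals are bounded and the density has bounded variation. It is also $O((1+|\theta_2|)/|\theta_1|)$, by integration by parts, and hence $O(|\theta|^{-1/3})$. The laws belong to a compact family with non-singular covariances and with $|\psi_i|<1$ for $\theta\ne0$, so $|\psi_i(\theta)|\le(1+c|\theta|^2)^{-1/6}$. Thus $\prod_i|\psi_i(\theta/\sqrt N)|\le(1+c|\theta|^2/12)^{-2}$ for $N\ge12$. The claim follows from the central limit theorem by dominated convergence in the inversion formula.}
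The probability is therefore at most $C/N$. If the pair is matched and $|d|=O(1)$, the mean of $Z$ is within $O(\sum_i|d_i|)=O(\sqrt N)$ of $N(a,a^2+b^2)$, and the probability is also at least $c/N$. Hence
\begin{eqnarray}
V_K(d)\le Ce^{N\phi}\qquad\hbox{for any fixed $s,t$ and all $d$},\label{up}\\
V_K(d)\ge ce^{N\Phi(a/b)}\qquad\hbox{for $a>b$ and $|d|=O(1)$},\label{low}
\end{eqnarray}
locally uniformly in the parameters.

When $0<a\le b$ we put the excess variance on one coordinate. Fix $b'<a$ and confine $x_N>0$ to an interval of length $N^{-1/2}$ on which $x_N^2=N(b^2-b'^2)+O(1)$. The sum of $(x_i,x_i^2)$ over the other coordinates must then lie in a region of area $\asymp1$ within $O(\sqrt N)$ of $N(a,a^2+b'^2)$. The same computation, with the pair matched to $(a,b')$, gives for $|d|=O(1)$
\begin{equation}
V_K(d)\ge\exp\left(N\left[\Phi(a/b')+\ln(b'/b)\right]-O(\sqrt N)\right),\label{cond}
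\end{equation}
and the bracket tends to $\Phi(a/b)$ as $b'\to a$.

\medskip\noindent{\em The true diagonal.}
The diagonal of $J$ is not independent of $\omega$, but we can resample $\omega$ while hardly changing it. Draw $J^0$ from the orbit, with direction $\omega^0$ and diagonal $d$. Independently draw $x$ uniformly from a shell, and put
\begin{equation}
\omega=\frac{x-a(x){\bf u}}{b(x)\sqrt N},\qquad n=\frac{\omega-\omega^0}{|\omega-\omega^0|},\qquad R=1-2nn^T.\label{refl}
\end{equation}
The reflection $R$ fixes ${\bf u}$ and takes $\omega^0$ to $\omega$. So $J=RJ^0R$ has direction $\omega$, and it has the correct law because the construction commutes with the orthogonal maps fixing ${\bf u}$. Its diagonal is $d+\Delta(x)$, where
\begin{equation}
\Delta_i=-4n_i(J^0n)_i+4n_i^2\,(n\cdot J^0n),\qquad\sum_i|\Delta_i|\le8 .
\end{equation}

We first replace $h$ by $x$. Centre the shell at $a\pm K(1+2/b)/N$ instead of $a$, which changes only the constants in Eqs. (\ref{up})--(\ref{cond}). The increasing map $y\mapsto a(x)+(y-a)b(x)/b$ takes $h_i$ to $x_i$, and it moves every point of $[-1,1]$ in the direction $\pm$. Since $|J_{ii}|\le1$, the condition
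\begin{equation}
x_i>d_i+\Delta_i(x)\quad\hbox{for all }i\label{event}
\end{equation}
is necessary for metastability with the upper sign, and sufficient with the lower sign.

Next we remove $\Delta$ by a change of variables at fixed $J^0$. Fix a small $\epsilon<b/2$, and in Eq. (\ref{refl}) replace $b(x)$ and $|\omega-\omega^0|$ by their maxima with $\epsilon$. On the shell this matters only when $\omega$ is in a cap of probability at most $\epsilon^{N-2}$. Now $|n|\le1$, and $n$ is Lipschitz on all of $\mathbb R^N$ with constant $\epsilon^{-2}N^{-1/2}$. Take a smooth function $0\le\chi\le1$ of compact support, equal to $1$ on $[-9,9]$ and with $|\chi'|\le1/32$, and define
\begin{equation}
T(x)_i=x_i-\chi(x_i)\Delta_i(x).
\end{equation}
Condition (\ref{event}) is equivalent to $T(x)_i>d_i$ for all $i$, since for $|x_i|>9$ both inequalities just say that $x_i>0$.

The map $T$ distorts volumes by a bounded factor. Its derivative is $1-M$, where the rows of $M$ obey almost everywhere
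\begin{equation}
|M_i|\le|\Delta_i|/32+CN^{-1/2}\left(|n_i|+|(J^0n)_i|\right).
\end{equation}
Thus $\sum_i|M_i|\le C$ and $\|M\|\le(\sum_i|M_i|^2)^{1/2}\le1/2$, so $T$ is a bi-Lipschitz bijection. Hadamard's inequality gives $|\det(1-M)|\le\prod_i(1+|M_i|)\le e^C$. It applies in the same way to the inverse $1+M(1-M)^{-1}$, whose $i$th row has length at most $1+2|M_i|$.

Because of the cutoff, $T$ changes $\sum_ix_i$ and $\sum_ix_i^2$ by at most an absolute constant. Hence $T$ and $T^{-1}$ both map $\Omega_1$ into $\Omega_K$, for a $K$ which depends only on the lower bound on $b$. Drawing $x$ from $\Omega_1$ with the upper sign, and from $\Omega_K$ with the lower sign, we obtain
\begin{equation}
c\,\langle V_1(d)\rangle-2^N\epsilon^{N-2}\le\Pi\le C\,\langle V_K(d)\rangle+2^N\epsilon^{N-2},
\end{equation}
where the brackets average over $J^0$. The last terms are made negligible by taking $\epsilon$ small.

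Finally, up to $O(N^{-1/2})$, each $d_i$ is the value of a fixed bounded quadratic form at a uniform unit vector orthogonal to ${\bf u}$. This value has mean $-a/(N-1)$ and variance $O(1/N)$. So $\langle|d|^2\rangle\le C$, and $|d|=O(1)$ with probability at least $1/2$. We may therefore apply Eqs. (\ref{up})--(\ref{cond}). Restoring the trace, we have shown that
\begin{equation}
\lim\frac1N\ln\Pi=\Phi(\lim\kappa),\qquad\kappa=\frac{a-N^{-1}{\rm Tr}\,J}{b},\label{key}
\end{equation}
along any sequence of orbits on which $a$ converges and $b$ has a positive limit. Moreover
\begin{equation}
\Pi\asymp e^{N\Phi(\kappa)}\label{sharp}
\end{equation}
uniformly when $b$ and $\kappa-1$ are bounded below by positive constants.

\medskip\noindent{\em The bimodal model.}
Here $J^2=1$, so $b^2=1-a^2$ and only one variable is left. The number $p=(1+a)/2$ is the squared length of the projection of a uniform unit vector on a subspace of dimension $\alpha N+O(1)$. It has a beta distribution, with density $\asymp\sqrt Ne^{-ND/2}$ on compact subsets of $(0,1)$, where
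\begin{equation}
D=\alpha\ln\frac\alpha p+(1-\alpha)\ln\frac{1-\alpha}{1-p}.
\end{equation}
The ends of the interval are negligible, since $D$ diverges there and $\Pi\le2^N$. Up to $O(1/N)$ we have $\kappa=(p-\alpha)/\sqrt{p(1-p)}$, an increasing function of $p$, and Eq. (\ref{key}) gives
\begin{equation}
S^*=\max_{\alpha<p<1}\left\{\Phi\left(\frac{p-\alpha}{\sqrt{p(1-p)}}\right)-\frac D2\right\}.\label{bim}
\end{equation}
The derivative of the expression in braces with respect to $\ln\kappa$ is
\begin{equation}
\kappa\Phi'(\kappa)-\frac{(p-\alpha)\,\kappa}{\sqrt{\kappa^2+4\alpha(1-\alpha)}}.
\end{equation}
The first term equals $1$ for $\kappa\le1$ and then decreases to $0$. This follows from Eq. (\ref{Phi}) and Sampford's theorem \cite{sam} that the inverse Mills ratio $B'$ is convex on $\mathbb R$. The term subtracted rises from $0$ to $1-\alpha$ with positive derivative. The maximum is thus unique and non-degenerate, and it has $\kappa>1$. By Eq. (\ref{sharp}) and Laplace's method,
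\begin{equation}
\ln\overline{N_{MS}}=NS^*+O(1).\label{fs}
\end{equation}
At $\alpha=1/2$ the maximum is at $r\approx1.02$ and gives $S^*\approx0.285$, the value found in \cite{pp,dgg}.

\section{General Spectra}
A shift and rescaling of the spectrum can be absorbed in the variables of Eqs. (\ref{A}) and (\ref{AE}). We therefore take $m=0$ and all the $\lambda_i$ in $I=[-\frac12,\frac12]$. The vector $x={\cal O}{\bf u}/\sqrt N$ is uniform on the unit sphere, and $a$ and $b$ are the mean and standard deviation of the probability measure $\nu_N=\sum_ix_i^2\delta_{\lambda_i}$.

For a positive function $q$, let $\langle\cdot\rangle_q$ be the average in which $x$ is instead the direction of a vector of independent centred Gaussians with variances $1/q(\lambda_i)$. Integrating out the length of this vector gives the exact identity
\begin{equation}
\overline{F(x)}=\prod_iq(\lambda_i)^{-1/2}\left\langle\Big(\int q\,d\nu_N\Big)^{N/2}F(x)\right\rangle_q .\label{ang}
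\end{equation}
Taking $q$ continuous, we see that the probability of finding $\nu_N$ in a shrinking weak neighbourhood of a measure $\nu$ decays at a rate of at least $D(\nu)/2$, where
\begin{equation}
D(\nu)=\sup_q\left\{\int\ln q\,d\rho-\ln\int q\,d\nu\right\}=\int\ln\frac{d\rho}{d\nu}\,d\rho .
\end{equation}
The second equality is the standard variational formula for relative entropy \cite{dz}, with $D=\infty$ if $\rho$ has no density with respect to $\nu$.

This rate is exact if $\nu$ is carried by the support of $\rho$. To see this, suppose $D(\nu)<\infty$ and cut the line into short intervals $I_j$, at points which are neither atoms of $\rho$ nor ends of gaps of its support. Put $q=\rho(I_j)/\nu(I_j)$ on the intervals which meet the support, and $q=1$ on the others. Under $\langle\cdot\rangle_q$ the law of large numbers gives $\int q\,d\nu_N\to1$ and $\nu_N\to\rho/q$, a measure close to $\nu$. Also $\int\ln q\,d\rho\le D(\nu)$ by Jensen's inequality, so Eq. (\ref{ang}) gives the matching lower bound.

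Combining this with Eq. (\ref{key}), the neighbourhood of $\nu$ contributes to $\overline{N_{MS}}$ with an exponent of at most
\begin{equation}
\Sigma(\nu)=\Phi\left(\frac{a(\nu)}{b(\nu)}\right)-\frac12D(\nu),
\end{equation}
with equality if $\nu$ is carried by the support. A measure with $b(\nu)=0$ has $D=\infty$ and is negligible because $\Pi\le2^N$; for it we set $\Sigma=-\infty$. The probability measures on $I$ form a compact space on which $\Sigma$ is upper semicontinuous, so finitely many neighbourhoods suffice for the upper bound. We check in the next section that every maximizer of $\Sigma$ is carried by the support. We have therefore
\begin{equation}
S^*=\lim_{N\to\infty}\frac1N\ln\overline{N_{MS}}=\max_\nu\Sigma(\nu).\label{total}
\end{equation}
If the maximizer is unique, the same covering shows that the annealed mean energy per spin of the metastable states tends to $E^*=-a(\nu)/2$.

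If there are no outliers, only measures on the support can be limits of $\nu_N$. Let $N_{MS}(E,\delta)$ count the metastable states whose energy per spin is within $\delta$ of $E$. The same argument then gives
\begin{equation}
\lim_{\delta\to0}\lim_{N\to\infty}\frac1N\ln\overline{N_{MS}(E,\delta)}=\max_{a(\nu)=-2E}\Sigma(\nu).\label{energy}
\end{equation}
Here $\nu$ runs over the probability measures on the support of $\rho$, an empty maximum is $-\infty$, and the inner limit may be read as either an upper or a lower limit.

Equation (\ref{total}) also covers the two Hopfield models with Gaussian patterns considered in \cite{cdl}, with $\rho$ the Marchenko--Pastur law or its mirror image. One conditions on the spectrum. By Gaussian concentration \cite{gz}, a fixed deviation of the eigenvalue distribution from $\rho$, or a sufficiently large norm, has a probability below any prescribed exponential in $N$ and can be ignored.

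\section{The Saddle Point}
It remains to study the maximizers and to recognize the actions. Let $\nu$ maximize $\Sigma$, either among all probability measures on $I$ or as in Eq. (\ref{energy}), with a finite value. In the first case finiteness is automatic, as the trial measure $(1+\lambda)\rho$ shows. Write $a,b$ for the mean and standard deviation of $\nu$, and put $\kappa=a/b$ and $\gamma=\kappa\Phi'(\kappa)/b^2>0$.

Replace $\nu$ by $(1+\epsilon f)\nu$, with $f$ bounded and respecting the constraints. This changes $D$ by $-\int\ln(1+\epsilon f)\,d\rho$, and stationarity of $\Sigma$ gives
\begin{equation}
\rho=q\nu,\qquad q(\lambda)=1-2z(\lambda-a)+\gamma\left[(\lambda-a)^2-b^2\right].\label{q}
\end{equation}
The number $z$ equals $\Phi'(\kappa)/b$ if the energy is free, and is a Lagrange multiplier if it is fixed. In particular $D(\nu)=\int\ln q\,d\rho$. The two complex arguments in Eq. (\ref{A}) will come from the two roots of this real quadratic.

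Suppose first that the energy is free. Then $q$ is smallest at $\lambda_0=a+b^2/a$, and $\int\lambda(\lambda-\lambda_0)\,d\nu=0$. Consequently
\begin{equation}
0=\int\lambda\,d\rho=\int\lambda q\,d\nu=a\,q(\lambda_0)+\gamma\int\lambda^2(\lambda-\lambda_0)\,d\nu .
\end{equation}
If $\nu$ has no mass above $\lambda_0$ this gives $q(\lambda_0)>0$, because $\nu$, like $\rho$, has mass on the negative axis. Otherwise $\lambda_0$ is interior to $I$. Replacing $\nu$ by $(1-\epsilon)\nu+\epsilon\delta_{\lambda_0}$ then raises $D$ by at most $-\ln(1-\epsilon)$, and so changes $\Sigma$ by at least $-\epsilon q(\lambda_0)/2+o(\epsilon)$. In both cases $q(\lambda_0)\ge0$. It follows that $1-\kappa\Phi'(\kappa)=q(a)>0$, that is $\kappa>1$.

We can now check that $\nu$ is carried by the support of $\rho$. Any other mass must sit at a zero of $q$. It is therefore an atom at $\lambda_0$, interior to $I$, and $q=\gamma(\lambda-\lambda_0)^2$. Then $\nu$ is the member $k=1/\lambda_0$ of the family
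\begin{equation}
\nu_k=\theta\,(1-k\lambda)^{-2}\rho+p_k\delta_{1/k},\qquad\theta=1/(\gamma\lambda_0^2),
\end{equation}
where $k$ is near $1/\lambda_0$ and $p_k>0$ normalizes the measure. For any probability measure the mean of $(1-k\lambda)^2$ is at least $1/(1+\kappa^2)$, with equality at $k=a/(a^2+b^2)$. This mean equals $\theta$ for every $\nu_k$, so $\kappa(\nu_k)\ge\kappa(\nu)$. But $D(\nu_k)=\int\ln(1-k\lambda)^2d\rho-\ln\theta$ is strictly concave in $k$, and so can be lowered by moving $k$. This contradicts maximality and completes the proof of Eq. (\ref{total}).

Now take either problem, assuming $\kappa>1$ if the energy is fixed. Let $(s,t)$ be the matched pair, so that $1-\gamma b^2=b^2/t$ by Eq. (\ref{Phi}). Define $v$ and $\zeta_\pm$ by
\begin{equation}
w_+w_-=z^2+v=\frac{\gamma b^2}{t}=\frac1t-\frac{b^2}{t^2},\qquad\zeta_\pm=a+\frac{w_\mp}{\gamma}.\label{dict}
\end{equation}
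Then $q=\gamma(\zeta_+-\lambda)(\zeta_--\lambda)$ and $v=\gamma\min_{\mathbb R}q$. If $\zeta_\pm$ is off the support, as it always is for $v>0$, Eq. (\ref{q}) gives
\begin{equation}
\int\frac{d\rho}{\zeta_\pm-\lambda}=\gamma\int(\zeta_\mp-\lambda)\,d\nu=w_\pm .
\end{equation}
So $\zeta_\pm$ are values of $\zeta$ for Eq. (\ref{G}), and $G'(w_\pm)=\zeta_\pm-1/w_\pm=a-tw_\mp$. Expanding the square in Eq. (\ref{AE}) with $E=-a/2$ gives
\begin{equation}
A_E=\frac12\sum_\pm\left[G(w_\pm)-aw_\pm\right]+\frac t2w_+w_-+B\left(\frac{s}{\sqrt t}\right)+\frac{(a-s)^2}{2t}.
\end{equation}
The derivatives in $w_\pm$ vanish by the formula just found for $G'$. By Eq. (\ref{dict}), the derivatives in $s$ and $t$ are those of $\phi$, and they vanish as well. The first term equals $b^2/t-1-\frac12\int\ln(qb^2/t)\,d\rho$ and the second equals $\frac12(1-b^2/t)$. Comparing with Eq. (\ref{phi}),
\begin{equation}
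A_E=\phi-\frac12\int\ln q\,d\rho=\Sigma(\nu).
\end{equation}
When the energy is free, $z=\partial\phi/\partial a=(a-s)/t$, so the square in Eq. (\ref{AE}) vanishes together with its gradient. We thus have a saddle point of $A$ with $v\ge0$, and, restoring $m$,
\begin{equation}
S^*=A[z,v,s,t],\qquad E^*=-\frac{s+tz+m}{2},
\end{equation}
the second equation holding when the maximizer is unique. These are the formulas of \cite{cdl}.

In the bimodal model, $\int\lambda(\lambda-\lambda_0)\,d\nu=0$ forces $\lambda_0$ to exceed the upper eigenvalue. Hence $v>0$, which is the prescription adopted in \cite{cdl}. In the original variables ${\rm Re}\,\zeta_\pm>1$, so that
\begin{equation}
\sqrt{1+4w(m+w)}=2w\zeta-1=\alpha\frac{\zeta+1}{\zeta-1}+(1-\alpha)\frac{\zeta-1}{\zeta+1}
\end{equation}
has positive real part at $w_\pm$. The square root in the explicit form of $G$ given there is therefore the principal one.

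At a fixed energy with $\kappa\le1$ there is no matched pair, although Eq. (\ref{energy}) still holds. For $\alpha=1/2$ this regime begins at $E=-1/\sqrt8\approx-0.354$. This is close to the energy $-0.36$ beyond which Parisi and Potters \cite{pp} found numerically that their saddle point becomes complex.

\section{Finite Size Corrections}
The $O(1/N)$ correction in \cite{cdl} comes from a Gaussian integration around an isolated non-degenerate saddle point with $v>0$. For the bimodal model we have proved it in Eq. (\ref{fs}) with no such assumption. For a general spectrum, let $y(\nu)$ denote the first two moments of $\nu$, and assume the following.
\begin{itemize}
\item The $\lambda_i$ lie in the support of $\rho$, and $|\sum_if(\lambda_i)-N\int f\,d\rho|\le C$ for all $1$-Lipschitz $f$.
\item A maximizer, with moments $y^*$, has $v>0$, and $\Sigma(\nu)\le S^*-c|y(\nu)-y^*|^2$ for all $\nu$.
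\end{itemize}
By section 3 only a small neighbourhood of $y^*$ matters, and there Eq. (\ref{sharp}) applies. For a quadratic $\tilde q$ close to the positive quadratic $q$ of Eq. (\ref{q}), put
\begin{equation}
\Theta_{\tilde q}(y)=\Phi(a/b)+\frac12\ln\int\tilde q\,d\nu-\frac12\int\ln\tilde q\,d\rho ,
\end{equation}
which is a smooth function of $\tilde q$ and $y=y(\nu)$. By Eq. (\ref{ang}), a set $U$ of values of $y$ contributes $\asymp\langle e^{N\Theta_{\tilde q}(y)}{\bf 1}_{y\in U}\rangle_{\tilde q}$ to $\overline{N_{MS}}$. Equation (\ref{q}) gives $\Theta_q(y^*)=S^*$ and $\nabla\Theta_q(y^*)=0$. Under $\langle\cdot\rangle_q$, Chebyshev's inequality gives $|y-y^*|\le C/\sqrt N$ with probability at least $1/2$. Hence $\overline{N_{MS}}\ge ce^{NS^*}$.

For the upper bound, divide the neighbourhood into squares of side $N^{-1/2}$. In each square which contains a possible value of $y(\nu_N)$ choose one, $\tilde y$, and write $|\tilde y-y^*|=k/\sqrt N$. There is a quadratic $\tilde q=q+O(k/\sqrt N)$ for which $\rho/\tilde q$ has mass one and moments $\tilde y$. This follows from the inverse function theorem on the space of quadratics restricted to the support, where the derivative of the moments is minus a positive definite Gram matrix. Then $\Theta_{\tilde q}(\tilde y)=\Sigma(\rho/\tilde q)\le S^*-ck^2/N$ and $\nabla\Theta_{\tilde q}(\tilde y)=O(k/\sqrt N)$. The square therefore contributes at most $\exp(NS^*-ck^2+Ck+C)$. The sum over the squares is at most $Ce^{NS^*}$, which proves Eq. (\ref{fs}) under the two assumptions above.

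\section{Conclusions}
To exponential order, the probability that a configuration of a generalized ROM is metastable depends on its local fields only through the ratio $\kappa$ of their mean to their standard deviation. The function $\Phi$ which describes this dependence is the same for every spectrum. The spectrum enters only through the distribution of $\kappa$, which in the bimodal model comes from a beta law. The four order parameters of \cite{cdl} then have a direct meaning: $s$ and $t$ specify the truncated Gaussian matched to the local fields, while $z$ and $v$ locate the roots of the quadratic $q$.

All our results concern the annealed count. The enumerations of \cite{cdl} suggest that the quenched entropy has the same value in the models simulated there, and we have not addressed that question.

\section*{References}
\begin{thebibliography}{99}
\bibitem{te} Tanaka F and Edwards S F 1980 {\it J. Phys. F} {\bf 10} 2769; Bray A J and Moore M A 1980 {\it J. Phys. C} {\bf 13} L469
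\bibitem{gar} Gardner E 1986 {\it J. Phys. A} {\bf 19} L1047
\bibitem{ka} Kuhlmann P and Anlauf J K 1994 {\it J. Phys. A} {\bf 27} 5857
\bibitem{adlo} Addario-Berry L, Devroye L, Lugosi G and Oliveira R I 2017 Local optima of the Sherrington--Kirkpatrick Hamiltonian, arXiv:1712.07775
\bibitem{mw} McKenna B and Wu Q 2026 A simple approach to the complexity of mean field Ising spin glasses, arXiv:2611.08374
\bibitem{mpr} Marinari E, Parisi G and Ritort F 1994 {\it J. Phys. A} {\bf 27} 7647
\bibitem{pp} Parisi G and Potters M 1995 {\it J. Phys. A} {\bf 28} 5267
\bibitem{dgg} Degli Esposti M, Giardin\`a C and Graffi S 2002 Energy landscape statistics of the random orthogonal model, arXiv:cond-mat/0207681
\bibitem{cdl} Cherrier R, Dean D S and Lef\`evre A 2002 The number of metastable states in the generalized random orthogonal model, arXiv:cond-mat/0212246
\bibitem{cha} Chatterjee S 2010 A note about the uniform distribution on the intersection of a simplex and a sphere, arXiv:1011.4043
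\bibitem{gr} Gamboa F and Rouault A 2008 Canonical moments and random spectral measures, arXiv:0801.4400
\bibitem{sam} Sampford M R 1953 {\it Ann. Math. Statist.} {\bf 24} 130
\bibitem{dz} Dembo A and Zeitouni O 1998 {\it Large Deviations Techniques and Applications} 2nd edn (New York: Springer) Lemma 6.2.13
\bibitem{gz} Guionnet A and Zeitouni O 2000 {\it Electron. Commun. Probab.} {\bf 5} 119
\end{thebibliography}

\end{document}
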